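# Streaming Multi-task Learning with an Unknown Task Relation: Polylogarithmic Regret under Oblivious Sampling, Cryptographic Hardness under Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a network that learns $q$ linear models from asynchronous streams with heterogeneous, correlated Gaussian noise. The models are Gaussian with an unknown, bounded task covariance, and regret is measured against the oracle that knows it. When sampling does not depend on the responses, a polynomial-time two-timescale scheme has regret $O(q^5\ell^3)$, where $\ell$ is logarithmic in $q$, the horizon $T$, a signal-to-noise bound and the inverse failure probability. The number of features and the design are otherwise arbitrary. The scheme changes its task covariance $O(q^2\ell)$ times, which is optimal up to a logarithmic factor for long horizons. An unknown noise covariance on $N$ nodes is covered by replacing $q$ with $q+N$. In contrast, suppose that features may be chosen from past responses, and that weak pseudorandom functions exist in $\mathrm{NC}^1$. Then every polynomial-time forecaster can be forced to have regret $\Omega(T/q^2)$ at $T=q^c$, for any fixed integer $c\ge3$, although an inefficient Bayesian mixture still has logarithmic regret.

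## I. Introduction

Data increasingly arrive as streams at many sites, such as sensors, clinics or schools. Each site has its own model to estimate, often from fewer observations than features. Multi-task learning (MTL) compensates by letting related models share information. The relation between tasks is rarely known, so it must be learned from the same streams while the models are in use.

A standard description of this relation is a Gaussian task covariance [2], [3]. When it is known, the best forecast comes from regularized least squares. When it is unknown, averaging over all covariances loses only a logarithmic amount [4], but requires integrating a non-log-concave function of about $q^2/2$ variables. Aggregating finitely many Gaussian process experts [5] would need an exponentially long list to cover these covariances.

Efficient methods have narrower guarantees. Online methods take the task matrix as given [6], or use a convex matrix regularizer and obtain regret of order $\sqrt T$ [7]. For batch data, the empirical Bayes theory of [8] assumes orthogonal designs. The likelihood analysis of [9] needs more independent copies of the response vector than it has coordinates, whereas a network sees one copy.

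The closest work is that of Hong and Garcia [1]. Their nodes update linear models asynchronously under common noise, while messenger nodes update the task relation on a slower time scale. They bound the errors of a continuous-time approximation, assuming that the precision estimates and their inverses stay bounded. They do not compare the scheme with a network that knows the relation. Two questions remain. Can the network match that oracle in polynomial time? How slow can its outer loop be?

In this paper we show that the answer depends on how the data are sampled.

1. If sampling ignores the responses, polylogarithmic regret is attainable in polynomial time, given bounds on the scales of signal and noise. Limited feedback is also tolerated (Theorem 1).
2. For schemes that plug in an estimated task covariance, about $q^2$ outer updates, up to logarithmic factors, are sufficient and, over long horizons, necessary (Theorems 1 and 2).
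3. If features can depend freely on past responses, a standard cryptographic assumption rules out any efficient guarantee of the form $\mathrm{poly}(q)\,T^{1-\epsilon}$ (Theorem 3).

To our knowledge, the first result is the first efficient polylogarithmic regret bound for this model that does not grow with the number of features. Its power of $q$ exceeds that of the inefficient mixture, and we do not close this gap. The third result holds even though adaptive sampling leaves the likelihood formula and the guarantee of the mixture unchanged.

Several ingredients are borrowed. Cutting planes were used to bound mistakes in [10], and we use Vaidya's method [11]. Our gradient inequality is a finite-sample relative of weak quasi-convexity [12], and log-determinant penalties appear in [13]. The lower bound on updates follows the pattern of those for rarely switching bandits [14]. The hardness proof uses Barrington's programs [15], a change of coordinates like Kilian's [16], and the classical link between cryptography and learning [17]. Computational costs of sequential or adaptive data are known in other models [18], [19].

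Section II introduces the model and the algorithm, and Section III states the guarantees. Section IV gives two examples. Proofs are in the Appendix.

## II. Data and Processing Model

### A. Data Model

There are $N$ nodes divided into $q$ groups. Node $i$ belongs to group $g(i)$, whose coefficient vector is $w_{g(i)}\in\mathbb R^p$. Responses are numbered $t=1,\dots,T$ in order of arrival, with $T\ge2$ known. Response $t$ is collected by node $i_t$ at clock tick $k_t$:
$$y_t=x_t^\top w_{g(i_t)}+e_{i_t,k_t}.\tag{1}$$
A node reports at most once per tick. The vectors $(e_{i,k})_{i\le N}$ are independent across ticks, with law $N(0,\Omega)$. Individual noise plus a common noise, as in [1], corresponds to $\Omega=\operatorname{diag}(\sigma_i^2)+\Lambda\Lambda^\top$.

The *design* is the sequence $(i_t,k_t,x_t)_{t\le T}$. Each triple is a function of past responses and of a random seed independent of the coefficients and the noise. It is revealed just before $y_t$ is forecast.

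The design has *feedback at most $B$* if, for each value of the seed, at most $e^B$ different designs can occur. It is *oblivious* if $B=0$. Oblivious designs include arbitrary deterministic schedules, as well as random features and clocks independent of the coefficients and the noise. An *adaptive* design has no limit on feedback.

### B. Task Relationship Model

The rows of $W=[w_1,\dots,w_q]$ are independent $N(0,\Sigma_*)$ vectors, independent of the noise. A Gaussian mean shared by all tasks can be absorbed into $\Sigma_*$. Write $\Omega=\Omega_0+\Xi_*$, with $\Omega_0\succ0$ known. We treat two cases together.

- With known noise, $\Xi=0$ and the parameter is $\Gamma=\Sigma$.
- With unknown noise, the parameter is $\Gamma=\operatorname{diag}(\Sigma,\Xi)$.

Let $\nu$ be the size of $\Gamma$, namely $q$ or $q+N$, and let $d\le\nu^2$ be its number of free entries. We assume $0\preceq\Gamma_*\preceq I$, which any known upper bound provides after rescaling. The matrix $\Gamma_*$ may be singular.

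For a fixed design, the first $t$ responses have covariance $K_t(\Gamma)$, where
$$K_t(\Gamma)_{rs}=\Sigma_{g(i_r)g(i_s)}\,x_r^\top x_s+\mathbf 1\{k_r=k_s\}(\Omega_0+\Xi)_{i_ri_s}.$$
Thus $K_t(\Gamma)=K_t(0)+\Phi_t(\Gamma)$, where $K_t(0)\succ0$ and the linear map $\Phi_t$ preserves positive semidefiniteness. We assume a known $\kappa\ge1$ such that every design that can occur satisfies
$$K_T(I)\preceq\kappa K_T(0).\tag{2}$$
Any upper bound on $1+(1+\sum_t\|x_t\|^2)/\lambda_{\min}(\Omega_0)$ will do. Only $\log\kappa$ enters our bounds.

### C. A Bi-level Formulation of Streaming MTL

The *inner problem* is to forecast with a given $\Gamma$. Let $p_t(\cdot\mid\Gamma)$ be the conditional density of $y_t$ given earlier responses under $N(0,K_t(\Gamma))$. Denote its mean by $m_t(\Gamma)$ and its variance by $v_t(\Gamma)$.

For the first response of a tick, $m_t(\Gamma)=x_t^\top\hat w_{g(i_t)}$. Here $\hat W$ minimizes generalized least squares on past data with the task penalty $\operatorname{tr}(W\Sigma^{-1}W^\top)$. Later in a tick, $m_t$ also predicts the common noise.

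The density $p_t(\cdot\mid\Gamma_*)$ is the true conditional density even for adaptive designs. This follows by induction, since each response is a linear functional of Gaussian variables and the past determines that functional.

The *outer problem* is to choose $\Gamma$. With $y=(y_1,\dots,y_t)^\top$, define
$$L_t(\Gamma)=y^\top K_t(\Gamma)^{-1}y+\log\det K_t(\Gamma),\qquad G_t(\Gamma)=\nabla L_t(\Gamma)-\lambda\Gamma^{-1}$$
on $\mathcal D=\{\Gamma:0\prec\Gamma\preceq2I\}$, and put $L_0=0$. Gradients use the trace inner product. The function $L_t$ is not convex. For a failure probability $\delta\in(0,1)$, set
$$\ell=\log\frac{8T\kappa\nu}{\delta},\qquad\lambda=45(d\ell+B),\qquad\beta=45\lambda\nu\ell.\tag{3}$$

### D. A Two Time-scale Algorithm

The outer loop uses the following result.

**Lemma 1** (Vaidya [11]). *Given $R>r>0$, there is a deterministic polynomial-time procedure in $\mathbb R^d$ that repeatedly proposes a point $\omega$ and accepts a nonzero answer $g$. It halts after at most $J=O(d\log(2dR/r))$ answers. When it halts, no ball of radius $r$ within distance $R$ of the origin lies in all the half-spaces $\{\omega':\langle g,\omega'-\omega\rangle\le0\}$.*

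We use it with the Frobenius norm, $R=2\sqrt\nu$ and $r=1/(2T\kappa)$, so that $J=O(d\ell)$. A proposal outside $\mathcal D$ is answered at once with a half-space containing the closure of $\mathcal D$, found from an extreme eigenvector. Below, "proposal" means a proposal in $\mathcal D$.

**Algorithm 1.** Start the procedure, and let $\Gamma$ be its first proposal. For $t=1,\dots,T$:

1. *Forecast.* Output
$$\hat m_t=m_t(\Gamma),\qquad \hat p_t=(1-1/T)\,p_t(\cdot\mid\Gamma)+p_t(\cdot\mid I)/T,$$
and observe $y_t$.
2. *Trial.* Copy the current state of the procedure. Run the copy, answering each proposal $\Gamma'$ with $G_t(\Gamma')$, until it halts or this vector is zero. Let $\hat L$ be the smallest value of $L_t$ at its proposals, including $\Gamma$.
3. *Commit.* If $L_t(\Gamma)>\hat L+2\beta$, give the answer $G_t(\Gamma)$ to the original procedure. Replace $\Gamma$ by its next proposal and return to step 2. Otherwise proceed to $t+1$.

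If the original procedure ever halts, use $\Gamma=I$ from then on.

A gradient of $L_t$ can point away from the truth. The trial identifies the occasions on which a penalized gradient can be trusted permanently. The messengers broadcast a new task relation only after a commit. We bound computation and the number of broadcasts, but not the communication needed to evaluate the forecasts, $L_t$ and $G_t$.

## III. Convergence Analysis

A forecaster outputs a point $\hat m_t$ and a density $\hat p_t$ before seeing $y_t$. We use two measures of regret:
$$U_T=\sum_{t=1}^T\min\left\{1,\frac{(\hat m_t-m_t(\Gamma_*))^2}{v_t(\Gamma_*)}\right\},\qquad V_T=\sum_{t=1}^T\log\frac{p_t(y_t\mid\Gamma_*)}{\hat p_t(y_t)}.$$
The first measures the out-of-sample error of the point forecasts. The second also charges for misjudged uncertainty.

A forecaster is *plug-in* if $\hat m_t=m_t(\Gamma_t)$ for a parameter $\Gamma_t\succeq0$ chosen before $y_t$ is seen. Let $S_T$ count the times at which $\Gamma_t\ne\Gamma_{t-1}$.

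### A. Preliminary

Define
$$\mathcal N=\{\Gamma_*+E:0\preceq E\preceq I/(T\kappa)\}.$$
For $\Gamma\in\mathcal N$ we have $K_T(\Gamma)\succeq K_T(\Gamma_*)$. Concavity of $\log\det$ and (2) then give $L_T(\Gamma)\le L_T(\Gamma_*)+1$.

The set $\mathcal N$ occupies a fraction $(2T\kappa)^{-d}$ of the volume of $\mathcal D$. Hence the Bayesian mixture with uniform prior on $\mathcal D$ satisfies
$$V_T\le d\log(2T\kappa)+\tfrac12\tag{4}$$
for every design, adaptive or not. This classical bound is the benchmark when computation is free.

### B. Regret under Oblivious Sampling

**Theorem 1.** *In the model of Section II, suppose the design has feedback at most $B$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\max\{U_T,V_T\}\le C\,d\,\nu\,\ell^2(d\ell+B),\qquad S_T\le Cd\ell,$$
*where $C$ is an absolute constant. Given the inner products $x_r^\top x_s$, it uses a number of operations polynomial in $T$, $\nu$ and $\ell$.*

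*In particular, for oblivious designs the regret is $O(q^5\ell^3)$ with known noise and $O((q+N)^5\ell^3)$ with unknown noise.*

*Proof.* See Appendix B. ∎

No excitation, stationarity or balance between sampling rates is required. A group may have very few observations or stop reporting, and $\Gamma_*$ need not be identifiable. Only inner products of features are used, so the theorem also covers kernels with infinitely many features.

### C. Frequency of the Outer Updates

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $q\ge2$, $T\ge q^2$ and $R\ge1$. There is an oblivious design, with $\|x_t\|\le1$ and known independent standard normal noise, such that every plug-in forecaster has some $0\preceq\Sigma_*\preceq I$ for which, with probability at least $0.9$,*
$$U_T>R\qquad\text{or}\qquad S_T\ge\frac{q(q-1)}4\left\lfloor\frac{\log(T/q^2)}{\log\lceil Cq^2R\rceil}\right\rfloor.$$

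*Proof.* See Appendix C. ∎

Take $R$ polynomial in $q$ and $\log T$, and let $T$ exceed a sufficiently large fixed power of $q$. Then order $q^2\log T/\log(q\log T)$ updates are necessary. On this design, and for fixed $\delta$, Algorithm 1 uses $O(q^2\log T)$.

### D. Adaptive Sampling

Call a forecaster *efficient* if it is a randomized polynomial-time algorithm that reads its inputs rounded to polynomially many bits. Its log-densities must be computable to inverse-polynomial accuracy in polynomial time.

**Assumption A** (weak pseudorandom functions in $\mathrm{NC}^1$). There are Boolean functions $f_n(s,\omega)$ of a random key $s$ and an input $\omega\in\{0,1\}^n$, computed by fan-in-two circuits of depth $O(\log n)$, with the following property. For polynomially many independent uniform inputs $\omega_j$, every polynomial-size circuit has advantage $o(1)$ in distinguishing the pairs $(\omega_j,f_n(s,\omega_j))$ from pairs with independent uniform labels.

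This follows, for example, from the decisional Diffie–Hellman assumption [20].

**Theorem 3.** *Suppose Assumption A holds, and fix an integer $c\ge3$. There is a sequence of instances of the model with $N=q\to\infty$ and $T=p=q^c$, each having*

- *known independent standard normal noise;*
- *a distribution on task covariances $0\preceq\Sigma_*\preceq I$;*
- *a polynomial-time adaptive design rule, with $\|x_t\|\le5q$, that does not use $\Sigma_*$;*

*such that every efficient forecaster has*
$$\min\{U_T,V_T\}\ge\frac{T}{2000\,q^2}$$
*with probability tending to one.*

*Proof.* See Appendix D. ∎

On these instances, (4) gives regret $O(q^2\log T)$. If the realized features are replayed with an independent $W$ and fresh noise, Theorem 1 gives regret $O(q^5\log^3T)$ in polynomial time. The difficulty therefore comes from the dependence between features and responses. The rule samples only in directions where earlier responses vanish, which hides the pairwise correlations between tasks.

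## IV. Illustration

### A. Identical Tasks

Let $\Sigma_*=\mathbf 1\mathbf 1^\top/q$. Each of $q$ nodes observes each of $p$ coordinates once, with feature norm $\sqrt q$ and unit noise. Then $T=pq$ and $\kappa=q+1$.

A node working alone always forecasts zero. From the second observation of a coordinate onward, the oracle mean has variance at least $1/2$, while $v_t\le2$. Isolated learning therefore has $\mathbb EU_T$ of order $p(q-1)$. Algorithm 1 has regret $O(q^5\log^3(pq/\delta))$, whatever the fixed order of the observations.

### B. A Field with an Unknown Kernel

For $B=0$, the proof of Theorem 1 uses only (2) and the positivity of $\Phi_t$ on block-diagonal matrices. Consider a Gaussian temperature field whose kernel is a combination of $d$ known kernels, with unknown weights in $[0,1]$, observed with known noise. Taking $\Gamma$ diagonal gives regret $O(d^3\ell^3)$ with $O(d\ell)$ changes of the weights, along any sensor trajectories fixed in advance.

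## V. Conclusion

In the Gaussian task model, a network can learn its task and noise covariances with polylogarithmic regret, in polynomial time and with few outer updates, provided sampling does not depend on the responses. Under Assumption A, this proviso cannot simply be dropped. The best efficient dependence on $q$ remains open: we obtain $q^5$, against $q^2$ for the Bayesian mixture.

## VI. Appendix

### A. Preliminary

Put $\Delta_t(\Gamma)=L_t(\Gamma)-L_t(\Gamma_*)$. In Appendices A and B we condition on the seed of the design.

**Lemma 2.** *With probability at least $1-\delta/2$, the following hold for all $t\le T$ and $\Gamma\in\mathcal D$.*

*(a) $\Delta_t(\Gamma)\ge-\lambda$.*

*(b) If $\Delta_t(\Gamma)\ge\beta$, then $\langle G_t(\Gamma),\Gamma-\Gamma'\rangle\ge\lambda\nu-1>0$ for every $\Gamma'\in\mathcal N$.*

*Proof.* Fix a design, a time $t$ and $0\preceq\Gamma\preceq2I$. Write $K=K_t(\Gamma)$, $K_*=K_t(\Gamma_*)$ and
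$$z=K_*^{-1/2}y\sim N(0,I),\qquad A=K_*^{1/2}K^{-1}K_*^{1/2}.$$
By (2), the eigenvalues $a_i$ of $A$ lie in $[1/(2\kappa),\kappa]$. We work with
$$\begin{aligned}
\Delta&:=\Delta_t(\Gamma)=z^\top(A-I)z-\log\det A,\\
D&:=\langle\nabla L_t(\Gamma),\Gamma-\Gamma_*\rangle=z^\top(A^2-A)z-\operatorname{tr}(A-I),\\
Q&:=\sum_i\frac{(a_i-1)^2}{1+a_i}=\operatorname{tr}\big(A-3I+4(A+I)^{-1}\big).
\end{aligned}\tag{5}$$
Matrix norms in this proof are operator norms.

*Step 1: one parameter.* Let $s=1/(4\max\{1,\|A\|\})$. For an eigenvalue $a$, put $b=a-1$. Since $e^u\le1+u+u^2$ for $u\le1$, we have $e^{2sb}\le1+2sb+sb^2$. Also $e^{2sb}\le3$. Hence
$$1+2sab=1+2sb+2sb^2\ge e^{2sb}(1+sb^2/3).$$
For a standard normal $\zeta$, it follows that
$$\log\mathbb E\,e^{-sb(a\zeta^2-1)}=sb-\tfrac12\log(1+2sab)\le-\tfrac12\log(1+sb^2/3)\le-\frac{sb^2}{7(1+a)}.$$
The last step uses $\log(1+u)\ge u/(1+u)$ and $1+sb^2/3\le\frac{13}{12}(1+a)$.

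Diagonalizing $A$ gives $\mathbb Ee^{-sD}\le e^{-sQ/7}$. Moreover $\mathbb Ee^{-\Delta/2}=1$, since $e^{-\Delta/2}$ is a likelihood ratio. By Markov's inequality, each of
$$D\ge Q/7-4x\max\{1,\|A\|\},\qquad\Delta\ge-2x\tag{6}$$
fails with probability at most $e^{-x}$.

*Step 2: all parameters.* The set $\{0\preceq\Gamma\preceq2I\}$ has an $e^{-3\ell}$-net with at most $(1+4e^{3\ell})^d\le e^{4d\ell}$ points. Define the responses of all possible designs through (1), using the same $W$ and noise array. Take $x=5d\ell+B$. Then (6) holds for all designs, times and net points, except with probability $2Te^{-d\ell}\le\delta/4$.

For the realized design, $\|z\|^2$ is the sum of the first $t$ squared standardized oracle residuals, each of mean one. Thus $\|z\|^2\le4T/\delta$ for all $t$, except with probability $\delta/4$.

Positivity and (2) give $\pm\Phi_t(E)\preceq\kappa\|E\|K_t(0)$. The resolvent identity therefore gives
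$$\|A(\Gamma)-A(\Gamma')\|\le\kappa^2\|\Gamma-\Gamma'\|.$$
Each function in (5) is Lipschitz in $A$, with constant at most $3\kappa\|z\|^2+5\kappa T\le17\kappa T/\delta$. Moving to the nearest net point thus changes each of $\Delta,D,Q,\|A\|$ by at most one. This proves (a).

For $\Gamma\in\mathcal D$, let $\tau=\operatorname{tr}(\Gamma^{-1}\Gamma_*)$. Then $\Gamma_*\preceq\tau\Gamma$, so $\|A\|\le\max\{1,\tau\}$. Since $\lambda\ge9x$ and $x\ge2$,
$$D\ge Q/7-2-4x(2+\tau)\ge Q/7-\lambda(1+\tau).\tag{7}$$

*Step 3: the half-space.* Define
$$Z=\langle G_t(\Gamma),\Gamma-\Gamma_*\rangle+2\lambda\nu=D+\lambda(\tau+\nu).$$
Then $Z\ge D$, and (7) gives $Z\ge Q/7\ge0$.

For $a\ge1/(2\kappa)$ we have
$$a-1-\log a\le2\ell\,\frac{(a-1)^2}{1+a}.$$
For $a\ge1$, this follows from $\log a\ge2(a-1)/(a+1)$. For $a<1$, the power series of the logarithm bounds the left side by $(1-a)^2(\frac12+\log\frac1a)$, and $1+2\log(2\kappa)\le2\ell$.

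By (5),
$$\Delta=D-\|(A-I)z\|^2+\sum_i(a_i-1-\log a_i)\le D+2\ell Q\le15\ell Z.$$
If $\Delta\ge\beta$, then $Z\ge3\lambda\nu$, so $\langle G_t(\Gamma),\Gamma-\Gamma_*\rangle\ge\lambda\nu$. Finally, for $0\preceq E\preceq I/(T\kappa)$, dropping nonpositive terms gives
$$\langle G_t(\Gamma),E\rangle\le\operatorname{tr}(K^{-1}\Phi_t(E))\le1.$$
This proves (b). ∎

We also use the affinity of two normal densities,
$$\int\sqrt{N(m,v)\,N(m',v')}=\left(\frac{2\sqrt{vv'}}{v+v'}\right)^{1/2}\exp\left(-\frac{(m-m')^2}{4(v+v')}\right).\tag{8}$$

### B. Proof of Theorem 1

Work on the event of Lemma 2. The set $\mathcal N$ lies in the closure of $\mathcal D$ and contains a Frobenius ball of radius $1/(2T\kappa)$.

*Commits are valid.* We show by induction that every half-space given to the original procedure contains $\mathcal N$. This is immediate for points outside $\mathcal D$.

Suppose it holds when a trial begins. If every proposal of the trial had $\Delta_t\ge\beta$, then by Lemma 2(b) all its answers would be nonzero and would retain $\mathcal N$. This contradicts Lemma 1. Together with Lemma 2(a), we obtain
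$$-\lambda\le\hat L-L_t(\Gamma_*)<\beta.\tag{9}$$
A commit therefore implies $\Delta_t(\Gamma)>2\beta-\lambda\ge\beta$, and its half-space contains $\mathcal N$. This completes the induction.

The original procedure consequently never halts, and $S_T<J$. By (9), the parameter retained at the end of time $t$ satisfies
$$-\lambda\le\Delta_t(\Gamma)\le3\beta.\tag{10}$$
This also holds at $t=0$.

*A single forecast has bounded cost.* For a fixed design, $y_t-m_t(I)$ is a centered linear functional of the responses. Its variance is at most $v_t(I)$, because $K_t(\Gamma_*)\preceq K_t(I)$. A union bound shows that, except with probability $\delta/4$, all designs and times satisfy
$$\frac{(y_t-m_t(I))^2}{2v_t(I)}\le\log(8T/\delta)+B.$$
Schur complements are monotone, so $v_t(I)\le\kappa v_t(\Gamma_*)$. Since $\hat p_t\ge p_t(\cdot\mid I)/T$, every summand of $V_T$ is at most $2\ell+B\le\beta$.

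*Log-loss regret.* Divide time into at most $J$ intervals on which the forecasting parameter is constant. If $\Gamma$ is used on $[s,t]$, then (10) applies to it at times $s-1$ and $t-1$. Therefore
$$\sum_{r=s}^{t-1}\log\frac{p_r(y_r\mid\Gamma_*)}{p_r(y_r\mid\Gamma)}=\frac{\Delta_{t-1}(\Gamma)-\Delta_{s-1}(\Gamma)}2\le2\beta.$$
The last response of the interval costs at most $\beta$. The factors $1-1/T$ cost at most $2$ in total. Thus
$$V_T\le3J\beta+2.$$

*Point forecasts.* Let $h^2(f,g)=1-\int\sqrt{fg}$, and let $\alpha_t=\int\sqrt{p_t(\cdot\mid\Gamma_*)\hat p_t}$. The process $e^{-V_t/2}/\prod_{r\le t}\alpha_r$ is a martingale of mean one. Except with probability $\delta/4$,
$$\sum_t(1-\alpha_t)\le-\sum_t\log\alpha_t\le V_T/2+\log(4/\delta).$$
Since $h$ is a metric and $h^2(p_t(\cdot\mid\Gamma_t),\hat p_t)\le1/T$,
$$h^2\big(p_t(\cdot\mid\Gamma_*),p_t(\cdot\mid\Gamma_t)\big)\le2(1-\alpha_t)+2/T.$$
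Treating $v'\le4v$ and $v'>4v$ separately in (8) gives
$$h^2\big(N(m,v),N(m',v')\big)\ge\tfrac1{25}\min\{1,(m-m')^2/v\}.$$
Hence $U_T\le25(V_T+2\log(4/\delta)+2)$. The failure probabilities sum to $\delta$. Substituting (3) and $J=O(d\ell)$ proves the bounds.

*Computation.* There are at most $T+J$ trials, each evaluating $L_t$ and $G_t$ at most $J+1$ times. Exact evaluation is not needed. The argument tolerates an error of $1$ in $L_t$ and a Frobenius error of $1/\nu$ in $G_t$. ∎

### C. Proof of Theorem 2

Let $\Sigma_*=\frac12(I+\Theta/q)$, where $\Theta$ is symmetric with zero diagonal and independent uniform $[-1,1]$ entries above it. Then $0\preceq\Sigma_*\preceq I$. Put
$$M=\lceil Cq^2R\rceil,\qquad n=\left\lfloor\frac{\log(T/q^2)}{\log M}\right\rfloor.$$
We may assume $n\ge1$.

Visit the pairs of tasks one at a time, giving each pair $M^n$ rounds. In a round for $(i,j)$, node $i$ and then node $j$ observe a fresh coordinate, producing $Y$ and $Y'$. This takes at most $T$ responses. Pad the rest with zero features.

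Each of $Y,Y'$ has variance $3/2$. The oracle forecasts $Y'$ by $bY$, where $b=\Theta_{ij}/(3q)$, with conditional variance at most $3/2$. A plug-in forecaster uses $\hat bY$, where $\hat b=\Sigma_{ij}/(1+\Sigma_{ii})$ changes only at an update.

There is an absolute $c_0\in(0,1)$ such that any estimate based on at most $m$ rounds of this pair, with $m\ge1$, satisfies
$$\mathbb P\left(|\hat b-b|\le\frac{c_0}{q\sqrt m}\right)\le0.01.\tag{11}$$
To see this, note that data from other pairs are independent of $b$. Split the range of $b$ into $\lceil C_1\sqrt m\rceil$ equal intervals, of length $\eta$. The divergence between single rounds with coefficients $b,b'$ is $O((b-b')^2)$. By Pinsker's inequality, generating the data from the midpoint of the interval containing $b$ changes probabilities by at most $0.005$, if $C_1$ is large. Under the modified law, $b$ is uniform on its interval given the data. The probability in (11) is then at most $2c_0/(\eta q\sqrt m)$, which is below $0.005$ for small $c_0$.

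For each pair and each $0\le l<n$, call rounds $M^l+1,\dots,M^{l+1}$ a *cell*. A cell is *exceptional* in either of two cases:

- the coefficient used in round $M^l$ is within $c_0/(qM^{l/2})$ of $b$;
- fewer than $M^{l+1}/10$ of its rounds have $Y^2\ge3/2$.

We have $\mathbb P(Y^2\ge3/2)>0.3$. By (11) and Hoeffding's inequality, a cell is exceptional with probability at most $0.02$ when $C$ is large. With probability at least $0.96$, at most half of the $\binom q2n$ cells are exceptional.

A nonexceptional cell containing no update contributes at least
$$\frac{M^{l+1}}{10}\cdot\frac{c_0^2}{q^2M^l}>R$$
to $U_T$, provided $C>10/c_0^2$. So either $U_T>R$ or every nonexceptional cell contains an update. Fixing a value of $\Theta$ at which the probability is at least $0.9$ completes the proof. ∎

### D. Proof of Theorem 3

We construct a stream in blocks. The law of each block will depend on the key only through one value $f_n(s,\omega)$, and only at its last response.

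*Step 1: the tasks.* Barrington's theorem [15] gives a list of $k=\mathrm{poly}(n)$ instructions, which we pad so that $k\ge n$. Instruction $l$ reads one bit of $(s,\omega)$ and selects one of two $5\times5$ permutation matrices. Call the selected matrix $P_l$, and put
$$\Pi_l=P_l\cdots P_1,\qquad\Pi_0=I.$$
Then $\Pi_k=I$ if $f_n(s,\omega)=0$, and $\Pi_k$ is a fixed 5-cycle otherwise.

If instruction $l$ reads an input bit, let $P_{l,b}$ be its matrix when that bit equals $b$. If it reads a key bit, let both $P_{l,0}$ and $P_{l,1}$ be the matrix selected by $s$. From $\omega$ alone, one can choose bits $b_l$ with $P_{l,b_l}=P_l$.

Let $H_0,\dots,H_k$ be independent $p\times5$ standard Gaussian matrices. Their columns are the *base tasks*. The *link tasks* are the columns of
$$H_{l-1}P_{l,b}^\top+H_l,\qquad1\le l\le k,\quad b\in\{0,1\}.$$
There are $q=15k+5$ tasks, each with one node. Their covariance is $FF^\top$, where $F$ is a zero-one matrix with row sums at most $2$ and column sums at most $5$. Its norm is therefore at most $10$.

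We use independent noise of standard deviation $\sigma=1/q$ and features of norm at most $\sqrt2$. To obtain the normalization in the theorem, divide the coefficients by $\sqrt{10}$, multiply the features by $\sqrt{10}\,q$ and multiply the responses by $q$. This changes neither regret.

*Step 2: one direction.* Let $\varphi_0,\dots,\varphi_k$ be orthonormal features. The vectors
$$h_l=H_l^\top\varphi_l,\qquad a_l=H_l^\top\varphi_{l-1},\qquad a_l'=H_{l-1}^\top\varphi_l$$
are independent standard normal vectors in $\mathbb R^5$.

For $l=1,\dots,k$, take noisy measurements, in this order, of
$$a_l,\qquad a_l',\qquad P_lh_{l-1}-h_l+a_l-P_la_l'.\tag{12}$$
The first two come from base tasks. The third comes from the five link tasks $(l,b_l)$, with feature $\varphi_{l-1}-\varphi_l$. Denote the resulting vectors by $Z_1,\dots,Z_{3k}$. Finally, let $u$ and $u'$ be noisy measurements of the first coordinates of $h_0$ and $h_k$.

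Multiply the measurements in (12) by $\Pi_l^\top$, $\Pi_{l-1}^\top$ and $\Pi_l^\top$, respectively. Put $g_l=\Pi_l^\top h_l$, $\tilde a_l=\Pi_l^\top a_l$ and $\tilde a_l'=\Pi_{l-1}^\top a_l'$. The measurements become noisy versions of
$$\tilde a_l,\qquad\tilde a_l',\qquad g_{l-1}-g_l+\tilde a_l-\tilde a_l'.\tag{13}$$
The five coordinates of (13) are independent copies of one scalar system, which depends on neither $s$ nor $\omega$. Consequently
$$\operatorname{Cov}(Z_j\mid Z_1,\dots,Z_{j-1})=\gamma_jI_5,\tag{14}$$
where the $\gamma_j\ge\sigma^2$ depend only on $k$ and can be computed in polynomial time.

Condition on $Z_1=\dots=Z_{3k}=0$. In the scalar system, $(g_0,\dots,g_k)$ then has precision matrix equal to the identity plus a multiple of the path Laplacian. By reversal symmetry, $u$ and $u'$ are centered with a common variance $\alpha$.

If $f_n(s,\omega)=1$, then $h_k=\Pi_kg_k$ and $\Pi_k$ has no fixed coordinate. Thus $u$ and $u'$ belong to different copies of the scalar system and are independent.

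If $f_n(s,\omega)=0$, they belong to the same copy and have a correlation $\rho$. Both $\alpha$ and $\rho$ depend only on $k$. The average of $g_0,\dots,g_k$ is independent of all their differences and of (13), so $\alpha\ge1/(k+1)$. Combining the measurements in (13) estimates $g_0-g_k$ with error variance $3k\sigma^2$. Hence
$$2\alpha(1-\rho)\le(3k+2)\sigma^2,$$
which gives $\rho\ge1/2$.

Given zero measurements, we therefore have $u\sim N(0,\alpha)$. Given also $u$, the response $u'$ has law
$$\pi_0=N\big(\rho u,\alpha(1-\rho^2)\big)\quad\text{if }f_n(s,\omega)=0,\qquad\pi_1=N(0,\alpha)\quad\text{if }f_n(s,\omega)=1.\tag{15}$$

*Step 3: the adaptive rule.* We now make the measurements vanish by choosing features. Each block draws a fresh uniform $\omega$ and uses a fresh set of coordinates, identified with $\mathbb R^{k+1}\otimes\mathbb R^m$, where $m=15k+1$. For $r\in\mathbb R^m$, put $\varphi_l(r)=\mathbf e_l\otimes r$.

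Start with $\mathcal R_1=\mathbb R^m$. At stage $j=1,\dots,3k$:

1. Draw a uniformly random orthonormal basis of $\mathcal R_j$.
2. For each basis vector $r$, take measurement $j$ of Step 2 with the features $\varphi_l(r)$.
3. Extend the observed vectors to a linear map $Z_j:\mathcal R_j\to\mathbb R^5$, and set $\mathcal R_{j+1}=\ker Z_j$.

The dimension falls by five at each stage, almost surely. At the end, measure $u$ and $u'$ along a uniformly chosen unit vector of the remaining line.

A block uses at most $15km+2\le q^2$ responses and $(k+1)m\le q^2$ coordinates. Run $M=T/q^2$ blocks, and pad with zero features. The rule does not use the key.

As noted in Section II-C, the oracle's conditional laws are computed as if the realized design were fixed. For fixed nested subspaces, the variables indexed by $\mathcal R_j$ are independent of those indexed by its orthogonal complement. Along an orthonormal basis of $\mathcal R_j$, they form independent copies of the system in Step 2, because the coefficients and the noise are isotropic.

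All earlier maps vanish on $\mathcal R_j$. By (14), the scalar responses at stage $j$ are therefore conditionally independent $N(0,\gamma_j)$ variables. For the same reason, the last two responses obey (15). Earlier blocks use other coordinates and do not affect these laws.

*Step 4: simulation.* Given $M$ pairs $(\omega,b)$, generate blocks from the conditional laws just found, using $\pi_b$ for each last response. Run the forecaster on this stream, and compute $U_T$ and $V_T$ relative to the generating laws. If every label equals $f_n(s,\omega)$, the stream and both regrets have exactly their true joint distribution.

The simulation needs only Gaussian sampling and Gram–Schmidt orthogonalization. Its pivots exceed $2^{-n}$ with probability $1-o(1)$. Every real input to the forecaster is zero, a Gaussian response of conditional variance at least $\sigma^2$, or a fixed multiple of a coordinate of a uniform unit vector in $\mathbb R^m$. The nonzero inputs thus have polynomially bounded densities. Polynomially many extra bits reproduce their roundings with probability $1-o(1)$. The simulation therefore runs in polynomial time and finds both regrets to within $1$.

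*Step 5: independent labels.* Suppose instead that the labels are independent and uniform. A block's label is then independent of everything seen before its last response.

The two means in (15) differ by at least $|u|/2$, and both variances are at most $\alpha$. If $u^2\ge\alpha$, any point forecast loses at least $1/16$ for one of the two labels. Each block therefore loses at least $1/16$ with conditional probability at least $0.15$. By Azuma's inequality, $U_T\ge M/1000$ with probability $1-o(1)$.

The ratio of the variances in (15) is at most $3/4$, so (8) gives $\int\sqrt{\pi_0\pi_1}\le0.995$. By Cauchy–Schwarz, every density $\hat p$ satisfies
$$\frac12\sum_{b=0}^1\int\sqrt{\pi_b\hat p}\le\left(\frac{1+\int\sqrt{\pi_0\pi_1}}2\right)^{1/2}\le e^{-1/1000}.$$
At every other response the affinity is at most one. Successive conditioning gives $\mathbb Ee^{-V_T/2}\le e^{-M/1000}$, and hence
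$$\mathbb P(V_T\le M/1000)\le e^{-M/2000}.$$

Consider the test that accepts when both computed regrets exceed $M/1500$. It accepts independent labels with probability $1-o(1)$. By Assumption A, it also accepts the labels $f_n(s,\omega)$ with probability $1-o(1)$. By Step 4, both true regrets then exceed $M/2000=T/(2000q^2)$ for large $n$. ∎
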